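\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pv}{\mathbf p}
\newcommand{\sv}{\boldsymbol\sigma}

\begin{document}

\title{The Stochastic Minority Game for All Switching Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Minority Game of Reents, Metzler and Kinzel, winners keep their decision and losers reverse it with probability $p$. For a large odd number $N$ of players we give one explicit approximation to the stationary distribution, and one closed formula for the loss $\sigma^2$, with errors that vanish uniformly in $0<p<1$. The relative error in $\sigma^2$ is $O(N^{-1/2})$. The formula contains the two known scaling regimes and determines the crossover at $p\propto N^{-1/2}$. For arbitrary individual probabilities $p_i\in(0,1)$ we prove that $\sigma$ is of order $1+\sum_ip_i$. The closed formula, evaluated at their mean $p$, remains asymptotically exact if $\sum_i(p_i-p)^2\to0$.
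\end{abstract}

\section{Introduction}

In the Minority Game \cite{CZ}, an odd number $N$ of players repeatedly choose sides $\sigma_i(t)=\pm1$, and the smaller side wins. Their coordination is measured by the stationary loss
\[
\sigma^2=\E\Big(\sum_i\sigma_i\Big)^2 ,
\]
which equals $N$ for coin tossing and is never below $1$.

Reents, Metzler and Kinzel \cite{RMK} let each loser change sides with probability $p$. They treated two limits.
\begin{itemize}
\item For $p=2x/N$ with $x$ fixed, they solved the limiting Poisson chain and obtained
\begin{equation}\label{small}
\sigma^2=1+4x+\tfrac43x^2 .
\end{equation}
\item For $p$ of order one, a Gaussian ansatz gave
\begin{equation}\label{large}
\sigma^2=\frac{N\,(Np^2+4(1-p))}{(2-p)^2}.
\end{equation}
\end{itemize}
They placed the crossover at $p\propto N^{-1/2}$, and listed individual probabilities among the questions left open. Challet's review \cite{Challet} gives the order of magnitude $\sigma^2\sim N$ in the crossover. Metzler and Horn \cite{MH} studied evolving individual probabilities by simulation, and by an approximation in which the majority flips at every step. Later variants \cite{DSC,Biswas} let the players use the size of the majority, and so concern a different information structure.

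The limiting Poisson chain is a reflected random walk. The invariant law of such walks is classical \cite{Feller,Knight}; see \cite{Vysotsky} for the history and extensions. That theory needs a step distribution which does not depend on the distance from the origin. In the game it does depend on this distance, and in the crossover the dependence affects the leading order.

Here we solve the original game asymptotically, uniformly in $p$. Theorem~\ref{law} gives the stationary distribution and Theorem~\ref{loss} the loss. Theorem~\ref{indiv} treats individual probabilities. To our knowledge, the uniform solution, the crossover law and the theorem on individual probabilities are new. We compare stationary laws through the Poisson equation, as in Stein's method for Markov chains \cite{BN,Braverman}.

\section{The Model}

Let $N=2n+1$, $K(t)=\frac12\sum_i\sigma_i(t)$, $S(t)=\operatorname{sign}K(t)$ and $R(t)=|K(t)|$. The rules are as follows.
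\begin{itemize}
\item At each step, player $i$ is \emph{willing} to move with probability $p_i\in(0,1)$. The indicators $\omega_i(t)$ of these events are independent.
\item Willing losers change sides and all other players stay:
\begin{equation}\label{rule}
\sigma_i(t+1)=\sigma_i(t)-\omega_i(t)\,\big(\sigma_i(t)+S(t)\big).
\end{equation}
\end{itemize}
This chain is irreducible and aperiodic. We consider its stationary version, with $t\in\mathbb Z$.

Until Section~\ref{secindiv}, all $p_i$ equal $p$. Then $R$ is a Markov chain on $\{\frac12,\frac32,\dots,\frac N2\}$. We extend functions on this set evenly, so that its transition operator is
\[
P\varphi(k)=\E\,\varphi\big(k-\Bin(\tfrac N2+k,\,p)\big),\qquad k>0 .
\]
Its stationary law is denoted by $\pi$, and $\sigma^2=4\sum_kk^2\pi_k$. The law of $K$ follows by symmetry. We use the abbreviations
\[
q=1-p,\quad x=\frac{Np}2,\quad b=1+x,\quad m=\frac{Np}{2-p},\quad
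\varepsilon=\frac bN\,e^{-Np^2/10}.
\]
Note that $x\le m\le2x$.

For integer $y$, let $\nabla\varphi(y)=\varphi(y+\frac12)-\varphi(y-\frac12)$. This is an odd function of $y$. We call $\varphi$ \emph{admissible} if
\[
|\nabla\varphi(y)|\le1+y/b\qquad(1\le y\le n).
\]
All $1$-Lipschitz functions are admissible, and so is $k^2/(2b)$.

The constants $C,c>0$, and those in $O(\cdot)$, are absolute and may change from line to line. Unless stated otherwise, $N$ exceeds an absolute constant $N_0$.

\section{Solution for all probabilities}

Suppose for a moment that the majority flipped at every step. Label losers $+1$ and winners $-1$. The labels $\tau_i(t)$ would then be independent two-state chains: $-1$ always becomes $+1$, and $+1$ remains $+1$ with probability $p$. A related approximation is used in \cite{MH}. For small $p$ it is poor, but a single conditioning repairs it.

Take these chains to be stationary, so that $\Prb(\tau_i=1)=1/(1+q)$, and put $U_t=\frac12\sum_i\tau_i(t)$. Given the past and $U_t=k$, the variable $U_t+U_{t+1}$ has law $\Bin(\frac N2+k,p)$. In particular $U_t+U_{t+1}\ge0$. If $k>0$, then $|U_{t+1}|$ has the law $P(k,\cdot)$.

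Let $\rho$ be the law of $U_0$ given $U_0>0$ and $U_1>0$, and let $Z$ be the probability of this condition. Explicitly,
\begin{equation}\label{rho}
\rho_k=\frac1Z\binom{N}{\frac N2+k}\frac{q^{N/2-k}}{(1+q)^N}\;
\Prb\big(\Bin(\tfrac N2+k,p)>k\big).
\end{equation}

There is a second useful description. The pair $(\tau_i(0),\tau_i(1))$ equals $(+,+)$ with probability $p/(2-p)$. Otherwise it equals $(+,-)$ or $(-,+)$, with equal probabilities. Put $X=U_0+U_1$ and $T=U_0-U_1$. Then $X\sim\Bin(N,m/N)$, and given $X$, the variable $T$ is a sum of $N-X$ fair signs. Thus
\begin{equation}\label{XT}
\rho\text{ is the law of }\tfrac12(X+T)\text{ given }|T|<X .
\end{equation}

\begin{theorem}\label{law}
For all odd $N\ge N_0$, all $p\in(0,1)$ and all admissible $\varphi$,
\[
|\pi(\varphi)-\rho(\varphi)|\le C\,b\,\varepsilon .
\]
Moreover, $\sum_k|\pi_k-\rho_k|\le CN^{-1/4}$.
\end{theorem}

The typical size of $R$ is $b$, so the relative error in the first bound is $O(\varepsilon)$. It is $O(1/N)$ for fixed $x$, exponentially small for fixed $p$, and always $O(N^{-1/2})$.

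For the proof, let $F=\sum_{t\ge0}(P^t\varphi-\pi(\varphi))$. This solves the Poisson equation $F-PF=\varphi-\pi(\varphi)$, so
\begin{equation}\label{stein}
\pi(\varphi)-\rho(\varphi)=\rho(PF-F).
\end{equation}
We first bound $\nabla F$ and then the right-hand side.

\begin{lemma}\label{grad}
If $\varphi$ is admissible, then
\[
|\nabla F(y)|\le C\,\frac bx\Big(\sqrt b+y+\frac{y^2}b\Big)\qquad(1\le y\le n).
\]
\end{lemma}

\begin{proof}
Let $B_y\sim\Bin(n+y,p)$. The majorities in the states $y\pm\frac12$ differ by one player. If that player switches, the two states merge. Hence
\begin{equation}\label{inter}
\nabla P\varphi(y)=q\,\E\,\nabla\varphi(y-B_y).
\end{equation}
On $\{1,\dots,n\}$ define the substochastic kernel
\[
A(y,z)=\big|\Prb(y-B_y=z)-\Prb(y-B_y=-z)\big|,
\]
and let $G=\sum_{t\ge0}(qA)^t$. Since $\nabla\varphi$ is odd, (\ref{inter}) gives $|\nabla F|\le G|\nabla\varphi|$. If $p\ge\frac12$, then $|\nabla\varphi|\le3$ and $|\nabla F|\le6$. So assume $p<\frac12$.

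Write $\bar AH(y)=\E H(|y-B_y|)$. For $H\ge0$ we have $AH\le\bar AH$, and therefore
\begin{equation}\label{lyap}
H-q\bar AH\ge\psi\quad\Longrightarrow\quad G\psi\le H .
\end{equation}
For $H(y)=y^2$ and $y\ge1$,
\[
H-\bar AH=y^2-(qy-np)^2-pq(n+y)\ge np\,(2qy-np-q)\ge np\,(y-b).
\]
Since $1+y/b=2+(y-b)/b$, it follows that
\[
|\nabla F(y)|\le\frac{y^2}{npb}+2\ell(y),\qquad \ell=G1 .
\]
As $np\ge2x/3$, it remains to prove
\begin{equation}\label{life}
\ell(y)\le C\,(b/x)\,(\sqrt b+y).
\end{equation}
We distinguish three cases. The large absolute constant $x_0$ is fixed in the third.

\emph{Case 1: $p^2x>1$.} Here $\ell\le1/p<\sqrt x$.

\emph{Case 2: $x\le x_0$.} Let $\mu=\E B_y\in[np,2np]$. For integers $B\ge0$ and $y\ge1$ we have $2y(B-y)^+\le B(B-1)$. Hence $\E|y-B_y|\le y-\mu+\mu^2/y$. Take $H(0)=0$ and $H(y)=y+C_0$ for $y\ge1$. Then
\[
H-\bar AH\ge\mu-\mu^2/y+C_0\,\Prb(B_y=y).
\]
If $y\ge4np$, this is at least $np/2$. If $y<4np$, then $\frac14<np\le x_0$ and
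\[
\Prb(B_y=y)\ge(np)^ye^{-2np}/y!\ge c .
\]
So the same lower bound holds for a suitable $C_0$. By (\ref{lyap}), $\ell(y)\le Cy/x$.

\emph{Case 3: $x>x_0$ and $p^2x\le1$.} Put $y_0=np/(1+q)\in[x/3,x]$. Let $d=d(y)$ be the distance from $y$ to $2y_0\mathbb Z$, and let $\eta=2y_0-B_y$. Then
\[
d(|y-B_y|)=d(y+\eta),\qquad \E\eta=p\,(y_0-y),\qquad \operatorname{Var}\eta\le2x .
\]
For $y\le3y_0$ we have $|\E\eta|\le2px\le2\sqrt x$, and $\operatorname{Var}\eta/x\to1$ uniformly as $x\to\infty$. By the Berry--Esseen theorem there is thus an absolute $\gamma\in(0,1)$ such that
\[
\Prb(\sqrt x\le\pm\eta\le2\sqrt x)\ge2\gamma
\]
for both signs, once $x_0$ is large. Define $f(y)=h(d(y))$, where
\[
h(d)=\sum_{j=1}^2\frac{1-e^{-\lambda_jd}}{\lambda_j},\qquad
\lambda_1=\frac{2p+1/x}\gamma,\qquad \lambda_2=\frac3{\gamma\sqrt x}.
\]
The function $h$ is increasing, concave and $2$-Lipschitz, and $|h''|$ is decreasing. Also $0\le f(y)\le2\min(y,y_0)$.

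Let $y\le3y_0$ and $d\ge2\sqrt x$. Let $s=\pm1$ be the side of the nearest point of $2y_0\mathbb Z$ on which $y$ lies. If $|\eta|\le d$, then
\[
f(y+\eta)\le h(d+s\eta)\le h(d)+h'(d)s\eta-\tfrac12|h''(d)|\,\eta^2\,1_{\{s\eta<0\}}.
\]
If $|\eta|>d$, then $f(y+\eta)\le h(d)+h'(d)s\eta+4|\eta|$. The binomial moment generating function gives $\E e^{3\lambda_2|\eta|}\le C$. Therefore
\begin{align*}
f-\bar Af&\ge\gamma x\,|h''(d)|-2px\,h'(d)-4\,\E[\,|\eta|;|\eta|>d\,]\\
&\ge e^{-\lambda_1d}+\sqrt x\,e^{-\lambda_2d}-C\sqrt x\,e^{-2\lambda_2d}.
\end{align*}
For $d\ge\kappa\sqrt x$, with a large absolute constant $\kappa\ge2$, this is at least $e^{-\lambda_1d}$. In that range
\[
f-q\bar Af=q(f-\bar Af)+pf\ge\tfrac12e^{-\lambda_1d}+\frac p{\lambda_1}\big(1-e^{-\lambda_1d}\big)\ge c .
\]
The last step uses $\lambda_1d\le3/\gamma$ if $px\le1$, and $p/\lambda_1\ge\gamma/3$ if $px\ge1$. On the set
\[
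\Lambda=\{y\le3y_0:\ d(y)<\kappa\sqrt x\}
\]
we use $f-q\bar Af\ge-2\E|\eta|\ge-C\sqrt x$. For $y>3y_0$ we use $f-q\bar Af\ge-2y_0$.

To compensate for the last bound, put $w(y)=(y-\frac52y_0)^+$. The mean of $y-B_y$ has modulus at most $\max(2y_0,\,y-2y_0)$, and its fourth central moment is $O(x^2)$. Hence
\[
\bar Aw(y)\le(y-4y_0)^++C/x .
\]
So $w-\bar Aw\ge-C/x$ everywhere, and $w-\bar Aw\ge y_0/2-C/x$ for $y>3y_0$. For large $x_0$, the function $H=f+6w\le8y$ thus satisfies $H-q\bar AH\ge c-C\sqrt x\,1_\Lambda$. By (\ref{lyap}),
\[
c\,\ell(y)\le8y+C\sqrt x\;G1_\Lambda(y).
\]

Finally we show $G1_\Lambda\le C$. The walk with kernel $A$ is killed at $y$ with probability
\[
1-\sum_{z\ge1}A(y,z)=\sum_{z\in\mathbb Z}\min\big\{\Prb(y-B_y=z),\ \Prb(y-B_y=-z)\big\}.
\]
In the zone $|y-2y_0|\le(\kappa+4)\sqrt x$, the variable $y-B_y$ has mean $O(\sqrt x)$ and variance of order $x$. By the de Moivre--Laplace local theorem, the killing probability there is at least $c$ when $x_0$ is large.

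Points of $\Lambda$ outside this zone satisfy $y<\kappa\sqrt x$. From such a point the walk is killed or enters the zone with probability at least $\frac12$, because $B_y-y=2y_0-y-\eta$ and $\Prb(|\eta|>4\sqrt x)\le\frac12$. So every visit to $\Lambda$ is followed by killing within two steps with probability at least $c/2$. The expected number of visits is therefore bounded, and (\ref{life}) follows.
\end{proof}

\begin{lemma}\label{defect}
We have $Z\ge c\min(1,x/\sqrt N)$. If $F$ is any even function with $|\nabla F(y)|\le\sqrt b+y+y^2/b$ for $1\le y\le n$, then
\[
|\rho(PF-F)|\le C\,x\,\varepsilon .
\]
\end{lemma}

\begin{proof}
We may assume $F(\frac12)=0$. The pair $(U_0,U_1)$ is exchangeable, so
\[
Z\rho(F)=\E[F(U_1);\,U_0>0,\,U_1>0].
\]
By stationarity and the Markov property,
\[
Z\rho(PF)=\E[F(U_1);\,U_{-1}>0,\,U_0>0].
\]
The inequality $U_0>0$ holds automatically if $U_{-1}<0$ or $U_1<0$. Subtracting gives
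\begin{equation}\label{diff}
Z\rho(PF-F)=\E[F(U_1);\,U_1<0<U_{-1}]-\E[F(U_1);\,U_{-1}<0<U_1].
\end{equation}
Hoeffding's inequality gives
\begin{equation}\label{hoeff}
1-Z=2\,\Prb(U_0<0)\le2e^{-Np^2/8}.
\end{equation}
If $p^2x>1$, then $Np^2>N^{1/3}$. Both claims then follow from (\ref{diff}), (\ref{hoeff}) and $|F|\le N^3$.

From now on let $p^2x\le1$, so that $p\le\frac12$ and $b\le2N^{2/3}$. For $1\le j\le N/2$, the local limit theorem gives
\[
\Prb(|T|<j\mid X=j)\ge c\min(1,j/\sqrt N).
\]
Also $\max(1,m/2)\le X\le N/2$ with probability at least $c\min(1,m)$. These two facts prove the bound on $Z$.

The pair $(\tau_i(-1),\tau_i(1))$ takes the values $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$ with probabilities
\[
\frac{1-pq}{1+q},\qquad\frac{q^2}{1+q},\qquad\frac{pq}{1+q},\qquad\frac{pq}{1+q}.
\]
Put
\[
\theta=\frac{q^2}{1-pq}=1-\frac p{1-pq},\qquad \Gamma=U_1+U_{-1},\qquad \Delta=U_1-U_{-1}.
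\]
Reversing all labels at the times $\pm1$ multiplies their joint probability by $\theta^\Gamma$. Since $F$ is even, (\ref{diff}) becomes the exact identity
\begin{equation}\label{exact}
Z\rho(PF-F)=\E\big[F(U_1)\,(\theta^\Gamma-1);\ |\Gamma|<\Delta\big].
\end{equation}

Let $Y$ count the players with $\tau_i(-1)\ne\tau_i(1)$. It is binomial with mean at most $2x$. Given $Y$, the variable $\Delta$ is a sum of $Y$ fair signs. The variable $\Gamma$ is an independent sum of $N-Y$ signs, each $\theta$ times as likely to be $-1$ as $+1$. Since $4\theta/(1+\theta)^2\le1-p^2/4$,
\[
\theta^{s/2}\,\Prb(\Gamma=s\mid Y)\le\frac{C\,e^{-(N-Y)p^2/8}}{\sqrt{N-Y+1}}
\le\frac C{\sqrt N}\,e^{-Np^2/8}\,e^{2Y/b}.
\]
The last step uses $p^2b\le2$, and $\sqrt N\le Ce^{Y/b}$ when $Y>N/2$.

On the event in (\ref{exact}) we have $Y\ge1$ and $0<U_1<\Delta$. Hence $|F(U_1)|\le Cb\,e^{\Delta/\sqrt b}$. Also
\[
\sum_{|s|<\Delta}|\theta^{s/2}-\theta^{-s/2}|\le Cp\,\Delta^2e^{Cp\Delta}\le Cp\,b\,e^{C\Delta/\sqrt b}.
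\]
Averaging over $\Delta$ given $Y$, we obtain
\[
Z\,|\rho(PF-F)|\le\frac{Cp\,b^2}{\sqrt N}\,e^{-Np^2/8}\;\E[e^{CY/b};\,Y\ge1].
\]
The last expectation is $O(\min(1,x))=O(x/b)$. Dividing by $Z$ leaves
\[
Cp\,b\,(1+p\sqrt N)\,e^{-Np^2/8}\le Cx\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{law}]
The first bound follows from (\ref{stein}) and Lemmas~\ref{grad} and~\ref{defect}. For $p>\frac12$ it implies the second. For $p\le\frac12$, let $|\varphi|\le1$ and write
\[
\pi(\varphi)-\rho(\varphi)=\big(\pi(P\varphi)-\rho(P\varphi)\big)+\rho(P\varphi-\varphi).
\]
By (\ref{inter}) and summation by parts, $|\nabla P\varphi(y)|\le2\max_j\Prb(B_y=j)\le C/\sqrt b$. So the first term is $O(\sqrt b\,\varepsilon)$. Lemma~\ref{defect}, applied to $\sqrt b\,\varphi/2$, gives the same bound for the second term. Finally,
\[
\sqrt b\,\varepsilon=b^{3/2}N^{-1}e^{-2x^2/(5N)}\le CN^{-1/4}.\qedhere
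\]
\end{proof}

\section{The loss from small to large probabilities}

Let $\zeta$ be a standard normal variable. The loss is governed by its truncated variance
\[
v(a)=\E\big[\zeta^2\,\big|\,|\zeta|<a\big]
=1-\sqrt{\frac2\pi}\;\frac{a\,e^{-a^2/2}}{\operatorname{erf}(a/\sqrt2)} .
\]
Define
\begin{equation}\label{star}
\sigma_*^2=1+4m+m^2+N\,v\big(m/\sqrt N\big),\qquad m=\frac{Np}{2-p}.
\end{equation}

\begin{theorem}\label{loss}
Uniformly in odd $N\ge N_0$ and $p\in(0,1)$,
\[
\sigma^2=\sigma_*^2\,\Big(1+O\big(\min\{b/N,\ N^{-1/2}\}\big)\Big).
\]
\end{theorem}

\begin{proof}
Put $a=m/\sqrt N$. Since $0\le v(a)\le a^2$, the quantity $\sigma_*^2$ is of order $b^2$. By (\ref{XT}) and the symmetry of $T$, the loss under $\rho$ is
\[
\sigma_\rho^2=\E\big[X^2+T^2\,\big|\,|T|<X\big].
\]
Theorem~\ref{law} gives $|\sigma^2-\sigma_\rho^2|\le Cb^2\varepsilon$, which is within the claimed error. It remains to evaluate $\sigma_\rho^2$.

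\emph{Suppose $a\le1$.} Let $\tilde T$ be $T$ plus an independent uniform variable on $[-1,1]$. As $X+T$ is odd, the events $|T|<X$ and $|\tilde T|<X$ agree almost surely.

By Stirling's formula, a sum of $L$ fair signs takes a value $t$ of the correct parity with probability $2(2\pi L)^{-1/2}e^{-t^2/2L}+O(L^{-3/2})$. Given $X=j\le N/2$, the density of $\tilde T$ on $(-j,j)$ is therefore
\[
(2\pi N)^{-1/2}e^{-u^2/2N}+O(jN^{-3/2}).
\]
The event $X>N/2$ has probability $O(mN^{-5})$, by Markov's inequality for $X^{10}$, and is absorbed in the errors below. With
\[
\alpha(z)=\int_0^1e^{-zu^2/2}\,du,\qquad\beta(z)=\int_0^1(1+u^2)\,e^{-zu^2/2}\,du,
\]
integration gives
\begin{align*}
\sqrt{\pi N/2}\;Z&=\E[X\alpha(X^2/N)]+O(mb/N),\\
\sqrt{\pi N/2}\;Z\,(\sigma_\rho^2+\tfrac13)&=\E[X^3\beta(X^2/N)]+O(mb^3/N).
\end{align*}

For $2\le k\le7$, the binomial moments satisfy $\E X^k=m^k+O(mb^{k-2})$. Hence, for $k=1,3$,
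\[
\E[X^k(X^2-m^2)]=O(mb^k),\qquad\E[X^k(X^2-m^2)^2]=O(mb^{k+2}).
\]
The first two derivatives of $\alpha$ and $\beta$ are bounded on $[0,\infty)$, and $b^2\le4N$. By Taylor's formula, we may thus replace $X^2/N$ by $a^2$ above without changing the error terms. Since $\E X=m$ and $\E X^3=m(1+3m+m^2)(1+O(1/N))$, we get
\[
\sigma_\rho^2+\tfrac13=(1+3m+m^2)\,\frac{\beta(a^2)}{\alpha(a^2)}\,\big(1+O(b/N)\big).
\]
Now $\beta(a^2)/\alpha(a^2)=1+v(a)/a^2=\frac43+O(a^2)$. Use the exact expression in the term $m^2$, and the expansion in the term $1+3m$. This yields $\sigma_\rho^2=\sigma_*^2(1+O(b/N))$.

\emph{Suppose $a>1$.} Then $Z\ge c$. Let $\Psi_k(u)=\E[\zeta^k;|\zeta|<u]$ for $k=0,2$. By the nonuniform Berry--Esseen theorem \cite{Petrov}, the distribution function at $u$ of a normalized sum of $L$ fair signs differs from the normal one by at most $CL^{-1/2}(1+|u|)^{-3}$. Integration by parts gives
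\[
N^{-k/2}\,\E[T^k;\,|T|<j\mid X=j]=\Psi_k(j/\sqrt N)+O(N^{-1/2}+j/N).
\]
For $j>N/2$ this statement is trivial. The functions $\Psi_k$ have bounded first and second derivatives, and $\operatorname{Var}X\le m$. Averaging over $X$ therefore gives
\[
\E\big[T^2\,\big|\,|T|<X\big]=Nv(a)+O(m).
\]
The same estimate shows that $\chi=\Prb(|T|<X\mid X)$ has variance $O(m/N)$. Since $\operatorname{Var}X^2=O(m^3)$,
\[
\E\big[X^2\,\big|\,|T|<X\big]=\E X^2+\frac{\operatorname{Cov}(X^2,\chi)}Z=m^2+O(m+m^2/\sqrt N).
\]
As $1+4m=O(m^2/\sqrt N)$, we conclude that $\sigma_\rho^2=\sigma_*^2(1+O(N^{-1/2}))$.
\end{proof}

The three regimes can now be read off.

\paragraph{Small $p$.} Since $v(a)=a^2/3+O(a^4)$ and $m=x(1+O(p))$,
\[
\sigma^2=\big(1+4x+\tfrac43x^2\big)\big(1+O(b^2/N)\big)\qquad(x\le\sqrt N).
\]
So (\ref{small}) has error $O(1/N)$ for fixed $x$, and it remains asymptotically exact for all $x=o(\sqrt N)$.

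\paragraph{Crossover.} Let $p\sqrt N\to2a$ with $0<a<\infty$. In (\ref{XT}), $X/\sqrt N\to a$ in probability and $T/\sqrt N\to\zeta$ in law. By Theorem~\ref{law}, the law of $N^{-1/2}\sum_i\sigma_i$ converges to the density proportional to
\[
e^{-(|u|-a)^2/2}\;1_{\{|u|<2a\}} .
\]
It consists of two Gaussian peaks at $\pm a$, each cut off at distance $a$ from its center. By Theorem~\ref{loss},
\[
\sigma^2/N\to a^2+v(a).
\]
This is strictly smaller than the value $\frac43a^2$ given by (\ref{small}), and than the value $a^2+1$ given by (\ref{large}).

The limit increases with $a$. It equals $1$ at the root $a_c\approx0.877$ of
\[
a\operatorname{erf}(a/\sqrt2)=\sqrt{2/\pi}\;e^{-a^2/2}.
\]
Thus the strategy beats coin tossing asymptotically below the threshold $p\approx1.754/\sqrt N$, and is worse above it.

\paragraph{Large $p$.} The right-hand side of (\ref{large}) is exactly $\E(2U_0)^2$. By Theorem~\ref{law} and (\ref{hoeff}), formula (\ref{large}) therefore holds up to an additive error $O(N^2e^{-Np^2/10})$.

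\section{Solution for individual probabilities}\label{secindiv}

Now let the $p_i$ be arbitrary, so that $R$ need not be a Markov chain. Put
\[
p=\frac1N\sum_ip_i,\qquad\delta^2=\sum_i(p_i-p)^2 .
\]
The symbols $x,b,\varepsilon,P,\pi,\rho,\sigma_*$ refer to the game with common probability $p$. In particular $x=\frac12\sum_ip_i$. The symbols $K$, $R$ and $\sigma$ refer to the game with individual probabilities.

\begin{theorem}\label{indiv}
Let $p_1,\dots,p_N\in(0,1)$.
\begin{enumerate}
\item[(a)] For every odd $N\ge3$, we have $\ (1+x)/9\le\sigma\le4(1+x)$.
\item[(b)] For odd $N\ge N_0$ and admissible $\varphi$,
\[
|\E\varphi(R)-\rho(\varphi)|\le Cb\,(\varepsilon+\delta+\delta/x).
\]
Consequently $\sigma^2=\sigma_*^2\,\big(1+O(N^{-1/2}+\delta+\delta/x)\big)$.
\item[(c)] If $N\to\infty$ and $\delta\to0$, then $\sigma^2/\sigma_*^2\to1$, whatever the behavior of $x$.
\end{enumerate}
\end{theorem}

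By (a), the loss stays bounded exactly when $\sum_ip_i$ does. Part (c) covers, for example, $p_i=2x_i/N$ with arbitrary uniformly bounded $x_i>0$. Then (\ref{small}) holds asymptotically with $x$ equal to the mean of the $x_i$.

The next two lemmas hold for every odd $N\ge3$.

\begin{lemma}\label{dom}
The variable $R-\frac12$ is stochastically dominated by $\sum_i\omega_i$.
\end{lemma}

\begin{proof}
At each step the majority flips with conditional probability at least $\prod_ip_i$. So almost surely there is a last flip up to time $0$. Fix $s\ge0$ and condition on the configuration at time $-s-1$, say with $S(-s-1)=+1$. Let $E_s$ be the event that the last flip occurs between the times $-s-1$ and $-s$.

Run an auxiliary evolution from this configuration, with the same $\omega_i(t)$. In the first step all willing players go to the side $-1$. In the next $s$ steps all willing players go to the side $+1$. Let $M$ be the final number of players on the side $-1$. The number on that side does not increase during the last $s$ steps. Hence $E_s=\{M\ge n+1\}$. On this event the auxiliary evolution is the true one, and $R(0)-\frac12=M-n-1$.

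Write $M=M'+M''$, where $M'\le n$ counts the players who started on the side $-1$. The variable $M''$ is independent of $M'$. It is a sum of independent indicators with means at most $p_i$. Revealing these indicators until the $l$-th success shows that
\[
\Prb(M''\ge l+j)\le\Prb(M''\ge l)\;\Prb\Big(\sum_i\omega_i\ge j\Big).
\]
Taking $l=n+1-M'$ gives
\[
\Prb\big(E_s,\ R(0)-\tfrac12\ge j\big)\le\Prb(E_s)\;\Prb\Big(\sum_i\omega_i\ge j\Big).
\]
Now average over the configuration and sum over $s$.
\end{proof}

The expected number of switching players depends on who the losers are. If there are $M=\frac N2+R$ losers, then
\begin{equation}\label{rate}
\sum_{i\text{ loses}}p_i=Mp+\tfrac12SV,\qquad V=\sum_i(p_i-p)\,\sigma_i .
\end{equation}

\begin{lemma}\label{V}
$\ \|V\|_2\le2\delta+\delta^2\sigma/x$, where $\|V\|_2^2=\E V^2$.
\end{lemma}

\begin{proof}
Let $\pv=(p_i)$ and $D=\operatorname{diag}(p_i)$. In vector form, (\ref{rule}) reads
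\[
\sv(t+1)=\sv(t)-D\sv(t)-S(t)\,\pv+\xi(t).
\]
Given the past, $\xi(t)$ is centered and has covariance at most $4D$. Define
\[
\Pi=I-\frac{\pv\one^\top}{2x},\qquad Q=\Pi D=D-\frac{\pv\pv^\top}{2x}.
\]
Then $\Pi\pv=0$ and $\Pi D\Pi^\top=Q$. By the Cauchy--Schwarz inequality, the symmetric matrix $Q$ satisfies $0\le Q\le I$, and its kernel is spanned by $\one$.

Put $u=\pv-p\one$. This vector is orthogonal to $\one$, has length $\delta$, and satisfies $Qu=Q\pv$. The vector $z=\Pi\sv=\sv-K\pv/x$ obeys a recursion in which $S$ no longer appears:
\[
z(t+1)=(I-Q)z(t)-\frac{K(t)}x\,Qu+\Pi\xi(t).
\]
Since $(I-Q)^su\to0$, iteration gives
\[
u^\top z(0)=\sum_{s\ge0}\Big[u^\top(I-Q)^s\,\Pi\,\xi(-s-1)-\frac{K(-s-1)}x\;u^\top(I-Q)^sQu\Big].
\]
The noise terms are orthogonal, with total variance at most $4\sum_su^\top(I-Q)^{2s}Qu\le4\delta^2$. The weights $u^\top(I-Q)^sQu$ are nonnegative and sum to $\delta^2$. Finally, $V=u^\top z+\delta^2K/x$ and $\|K\|_2=\sigma/2$. The triangle inequality completes the proof.
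\end{proof}

\begin{proof}[Proof of Theorem~\ref{indiv}]
(a) Lemma~\ref{dom} gives
\begin{equation}\label{mom}
\sigma^2\le1+16x+16x^2,\qquad\E R^4\le Cb^4 .
\end{equation}
This proves the upper bound. For the lower bound, note that $R(0)+R(1)$ is at least the number of players who switch. We also have $\delta^2\le\sum_ip_i\le2x$. By (\ref{rate}) and Lemma~\ref{V},
\[
\sigma\ge2\,\E R\ge x-\tfrac12\|V\|_2\ge x-\sqrt{2x}-\sigma .
\]
Hence $\sigma\ge x/4$ for $x\ge8$. For $x\le8$ use $\sigma\ge1$.

(b) By Theorems~\ref{law} and~\ref{loss}, it suffices to prove
\[
|\E\varphi(R)-\pi(\varphi)|\le C\delta b^2/x .
\]
For $\delta\ge1$ this follows from (\ref{mom}), applied to both games. So let $\delta<1$. With $F$ as in Lemma~\ref{grad}, stationarity gives
\begin{equation}\label{stein2}
\E\varphi(R)-\pi(\varphi)=\E\big[F(R(1))-PF(R(0))\big].
\end{equation}

Condition on $\sv(0)$, and write $R=R(0)$. We must compare two values of $\E F(R-X')$, where $X'$ is a sum of $M$ independent indicators. In one, the means are the losers' $p_i$. In the other, they all equal $p$. We pass from the first to the second through vectors of means whose sum is at most $2x$. By Lemma~\ref{grad}, the expected modulus of each first difference of $F$ that occurs is at most
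\[
g=C\,(b/x)\,(b+R^2/b).
\]

Let $\tilde p$ be the mean of the losers' probabilities. If two of them satisfy $p_i<\tilde p<p_j$, replace them by $\tilde p$ and $p_i+p_j-\tilde p$. The law of the sum of these two indicators changes by $\nu\,(1,-2,1)$, where $\nu=(\tilde p-p_i)(p_j-\tilde p)$. So the expectation changes by at most $2\nu g$. At the same time, the sum of squared deviations from $\tilde p$ decreases by exactly $2\nu$. That sum is initially at most $\delta^2$. After fewer than $M$ replacements all means equal $\tilde p$, at a total cost of at most $\delta^2g$.

Moving the common mean from $\tilde p$ to $p$ costs at most $M|\tilde p-p|\,g$. By (\ref{rate}), this equals $|V|g/2$.

By the Cauchy--Schwarz inequality and (\ref{mom}), the modulus of (\ref{stein2}) is therefore at most
\[
C\,(b^2/x)\,(\delta^2+\|V\|_2).
\]
Since $\delta\le\min(1,2x)$, Lemma~\ref{V} and part (a) give $\|V\|_2\le C\delta$. This proves (b).

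(c) If $x\ge\sqrt\delta$, apply (b). If $x<\sqrt\delta$, then $\sigma^2$ and $\sigma_*^2$ are both $1+O(\sqrt\delta)$, by (\ref{mom}) and (\ref{star}).
\end{proof}

The hypothesis $\delta\to0$ in (c) cannot be replaced by any fixed positive bound on $\delta$. Fix $p_1\in(0,1)$ and take $p_i=N^{-5}$ for $i\ge2$. Then $\delta\to p_1$ and $\sigma_*^2\to1+2p_1+p_1^2/3$. On the other hand, $R\ge\frac32$ requires two players who were both willing at the last flip and have not been willing since. This has probability at most
\[
\sum_{i<j}\frac{p_ip_j}{1-(1-p_i)(1-p_j)}\le\sum_{i<j}\min(p_i,p_j)\le N^{-3}.
\]
Hence $\sigma^2\to1$.

\section{Concluding remarks}

For large $N$, the two regimes of \cite{RMK} are limits of the single law (\ref{rho}). It describes independent players who behave as if the majority always flipped, conditioned on this being consistent at two consecutive times. The conditioning produces the flat profile at small $p$, cuts off the Gaussian peaks in the crossover, and is negligible at large $p$.

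We do not claim that the error bounds are optimal for every $p$. When $\delta$ does not tend to zero, we have determined only the order of magnitude of the loss; the example above shows that its leading term then depends on more than the mean probability. The relaxation time and the interaction with other strategies are not treated here.

\begin{thebibliography}{99}
\bibitem{CZ} D. Challet and Y.-C. Zhang, Physica A \textbf{246}, 407 (1997).
\bibitem{RMK} G. Reents, R. Metzler and W. Kinzel, Physica A \textbf{299}, 253 (2001); arXiv:cond-mat/0007351.
\bibitem{Challet} D. Challet, \emph{Competition between adaptive agents: from learning to collective efficiency and back}, arXiv:cond-mat/0210319.
\bibitem{MH} R. Metzler and C. Horn, \emph{Evolutionary Minority Games: the benefits of imitation}, arXiv:cond-mat/0212481.
\bibitem{DSC} D. Dhar, V. Sasidevan and B. K. Chakrabarti, \emph{Cooperation amongst competing agents in minority games}, arXiv:1102.4230.
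\bibitem{Biswas} S. Biswas, A. Ghosh, A. Chatterjee, T. Naskar and B. K. Chakrabarti, \emph{Continuous transition of social efficiencies in the stochastic strategy Minority Game}, arXiv:1110.5222.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971), Sec.~VI.11.
\bibitem{Knight} F. B. Knight, Z. Wahrsch. Verw. Gebiete \textbf{43}, 57 (1978).
\bibitem{Vysotsky} V. Vysotsky, \emph{Stationary switching random walks}, arXiv:2403.04620.
\bibitem{BN} G. Bresler and D. M. Nagaraj, \emph{Stein's method for stationary distributions of Markov chains and application to Ising models}, arXiv:1712.05743.
\bibitem{Braverman} A. Braverman, \emph{The prelimit generator comparison approach of Stein's method}, arXiv:2102.12027.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables} (Springer, 1975), Chap.~V.
\end{thebibliography}

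\end{document}
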